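# On the job rotation problem for Hankel matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The job rotation problem (JRP) asks for a $k\times k$ principal submatrix of an $n\times n$ matrix over $\mathbb R\cup\{-\infty\}$ with the largest optimal assignment value. We study how far the Hankel property restricts the solution. If $k$ belongs to an essential term of the characteristic maxpolynomial, then an optimal submatrix is obtained by deleting at most one interval of indices. Two intervals suffice for at least one of any two consecutive values of $k$, up to the largest feasible value. For other values, $\Omega(n)$ intervals can be necessary.

For fixed $k\ge5$, the shortest list of index sets that contains an optimal one for every feasible Hankel instance has $\Theta(n^{k-3})$ members if $k$ is odd and $\Theta(n^{k-4})$ if $k$ is even. For $k=\lfloor n/2\rfloor$ it has $n^{\Omega(\log n)}$ members. If the matrix is given by its finite antidiagonals, with $n$ in binary and $k$ in unary, then the decision version of JRP is NP-complete, even when one of these antidiagonals has value 1 and the others have value 0.

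Keywords: job rotation problem, Hankel matrix, principal submatrix, essential term, lower bound.

AMS-classification: 15A15, 15A80, 15B05, 90C27

## 1 Introduction

In the assignment problem one selects an entry in every row and every column of a square matrix so that the total is as large as possible. The *job rotation problem* arises when only $k$ out of $n$ workers are to exchange their jobs. Given a matrix $A$ over $\overline{\mathbb R}=\mathbb R\cup\{-\infty\}$ with index set $N=\{1,\dots,n\}$, the task JRP$(A,k)$ is to find a $k$-element set $S\subseteq N$ whose principal submatrix has the largest optimal assignment value. If this value is finite, we call $k$ *feasible* and $S$ *optimal*. The largest feasible value is denoted by $k_{max}$.

There are $\binom nk$ candidates for $S$, and one may hope that structure in $A$ excludes most of them. Butkovič and Lewis [4] showed that for pyramidal matrices the single candidate $\{1,\dots,k\}$ is enough. They also considered *Hankel matrices*, which we write as

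$$H=(h_{ij}),\qquad h_{ij}=g_{i+j},\qquad g_2,\dots,g_{2n}\in\overline{\mathbb R}.$$

(Our subscript of $g$ exceeds theirs by one.) They determined the feasible values of $k$ for every Hankel matrix and solved JRP for convex $g$. The optimisation problem for general $g$ was left open.

We show how much of the pyramidal result extends to Hankel matrices, and we give an obstacle to extending the feasibility result to weights. A *gap* of $S$ is a maximal interval of integers in $N\setminus S$.

1. Every Hankel matrix has a chain of optimal sets, each with at most two gaps, whose sizes increase from $0$ to $k_{max}$ in steps of at most two. For the essential terms of the characteristic maxpolynomial one gap suffices (Theorem 6). For Hankel matrices over $\{0,-\infty\}$, three gaps suffice for every feasible $k$ (Corollary 7).

2. The sizes omitted by the chain admit no such bound in general. With a single term $g_r=1$ and all others in $\{0,-\infty\}$, the unique optimal set can have $\lfloor(n-3)/4\rfloor$ gaps or more (Theorem 11).

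3. For fixed $k\ge5$, the number of candidates that must be listed in advance to serve all Hankel matrices is $\Theta(n^{k-3})$ for odd $k$ and $\Theta(n^{k-4})$ for even $k$. For $k=\lfloor n/2\rfloor$ it is superpolynomial (Corollary 15).

4. Suppose that only the finite terms of $g$ are listed, $n$ is written in binary and $k$ in unary. Then feasibility and the essential terms can still be computed in polynomial time, but the decision version of JRP is NP-complete (Theorems 16 and 17).

The third result concerns lists chosen independently of the matrix, and the fourth uses matrices of exponential order. We do not settle the complexity of JRP for Hankel matrices written out in full.

Section 2 collects the earlier results that we need. Section 3 contains the structure theorem, and Section 4 the constructions and lower bounds.

## 2 An overview of earlier results

An *arc* of $A=(a_{ij})$ is a pair $(i,j)$ with $a_{ij}$ finite. It has row $i$, column $j$ and weight $a_{ij}$. The total weight of a collection $X$ of arcs is $w(X)$. An *assignment* is a set of arcs with distinct rows and distinct columns. It is a *rotation on $S$* if its set of rows and its set of columns both equal $S$. Thus a rotation is a union of node disjoint cycles, loops being allowed.

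Let $f(k)$ be the largest weight of a rotation with $k$ arcs, and $\omega(k)$ the largest weight of an assignment with $k$ arcs. Empty maxima are $-\infty$, and $f(0)=0$. The number $f(k)$ is the optimal value of JRP$(A,k)$, written $\delta_{n-k}(A)$ in [4]. The *characteristic maxpolynomial* [6] is

$$\chi_A(x)=\max_k\,\bigl(f(k)+(n-k)x\bigr).$$

We call $k$, and the corresponding term, *essential* if for some real $\lambda$

$$f(k)-\lambda k>f(l)-\lambda l\qquad\text{for all } l\ne k. \tag{1}$$

Equivalently, $(k,f(k))$ is a vertex of the upper convex hull of the points $(l,f(l))$ with $l$ feasible. In particular $0$ and $k_{max}$ are essential.

All essential terms can be found in time polynomial in $n$ [2], [11]. The other terms lead to a weighted exact matching problem. This has a randomized algorithm that is polynomial for integer weights written in unary [13], and the preprint [8] presents a deterministic polynomial algorithm for the unweighted bipartite case. Kiani and Tavakolipour [12] prove inequalities among $f(0),\dots,f(4)$ for symmetric matrices. These results do not describe where the optimal sets of a Hankel matrix lie.

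A matrix is *pyramidal* if $a_{ij}\ge a_{rs}$ whenever $\max(i,j)<\max(r,s)$.

**Theorem 1.** [4, Theorems 3, 16 and 22]

(a) For a symmetric matrix, $k_{max}$ is the largest size of an assignment.

(b) For a pyramidal matrix, $\{1,\dots,k\}$ is optimal for every feasible $k$.

(c) For a Hankel matrix, an even $k$ is feasible if and only if $k\le k_{max}$. An odd $k$ is feasible if and only if $k\le k_{max}$ and some diagonal entry is finite.

**Theorem 2.** (See [7] and [14, Theorem 3.4].) An assignment of size $k$ and weight $\omega(k)$, if one exists, can be found in polynomial time from the list of arcs. Moreover $\omega(k-1)+\omega(k+1)\le2\omega(k)$.

From now on all matrices are Hankel. The *sum* of the arc $(i,j)$ is $i+j$. For a multiset $X$ of arcs, the *degree* $d_X(i)$ counts the occurrences of $i$ as a row or a column, so a loop contributes two. The *profile* $m_X$ records the number of arcs of each sum. We call $X$ a *2-matching* if all degrees are at most two. Every assignment is a 2-matching.

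The next lemma is the standard rounding argument. It is used in the proof of [4, Theorem 3], which is attributed there to Burkard and Cuninghame-Green.

**Lemma 3.** For every 2-matching $X$ there are rotations $Y$ and $Z$, with sizes differing from $|X|$ by at most one, such that

$$d_Y+d_Z=2d_X,\qquad m_Y+m_Z=2m_X.$$

*Proof.* If directions are ignored, $X$ is a node disjoint union of cycles and paths. Orient each cycle and put it into both $Y$ and $Z$. Divide the edges of each path alternately into two classes. Give one class to $Y$ and the other to $Z$, turning each edge into a 2-cycle. This yields both equations.

A path of even length contributes equally to $|Y|$ and $|Z|$. For the paths of odd length, give the larger class to $Y$ and to $Z$ in turn. ∎

Taking the heavier of the two classes also shows the following.

$(*)$ A path or cycle with $2t$ edges can be replaced by $t$ disjoint 2-cycles on its own nodes without loss of weight.

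## 3 JRP for Hankel matrices: optimal sets with few gaps

In this section we first treat *generic* matrices, meaning those whose finite terms $g_r$ are linearly independent over $\mathbb Q$, and then pass to a limit. For a generic matrix, 2-matchings of equal weight have equal profiles. Hence they have the same size and the same *moment* $\sum_{(i,j)\in X}(i+j)$. The moment of an assignment is the sum of its rows and its columns.

By Lemma 3, every 2-matching $X$ satisfies

$$w(X)-\lambda|X|\le\max_k\,\bigl(f(k)-\lambda k\bigr).$$

We call $X$ *$\lambda$-optimal* if equality holds. In that case both rotations of Lemma 3 are $\lambda$-optimal.

We also regard assignments as matchings between rows and columns. Let $Y$ and $Z$ be $\lambda$-optimal assignments and let $P$ be a component of their symmetric difference $Y\triangle Z$. Then $Y\triangle P$ and $Z\triangle P$ are assignments with the same total size and total weight as $Y$ and $Z$. So they too are $\lambda$-optimal.

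**Lemma 4.** Let $H$ be generic and let $k$ and $\lambda$ satisfy (1). Then there is a unique optimal set $S$ of size $k$. Every $\lambda$-optimal 2-matching has degree two on $S$ and degree zero elsewhere.

*Proof.* The $\lambda$-optimal rotations are those of size $k$ and weight $f(k)$, so they have a common profile. By Lemma 3, every $\lambda$-optimal 2-matching has this profile.

Suppose that $Y$ and $Z$ are $\lambda$-optimal rotations on different sets. Then some component $P$ of $Y\triangle Z$ is a path. Since $Y\triangle P$ has the same size as $Y$, the ends of $P$ are two different rows or two different columns. Passing from $Y$ to $Y\triangle P$ replaces one of these ends by the other. This changes the moment, a contradiction.

So $S$ is unique, and the statement on degrees follows from Lemma 3. ∎

The next proof slides arcs along their antidiagonals. The auxiliary digraph combines a permutation with a shift by one, as does the cycle graph used in sorting by transpositions [1].

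**Lemma 5.** The set $S$ of Lemma 4 has at most one gap.

*Proof.* Let $Y=\{(i,\pi(i));\ i\in S\}$ be an optimal rotation, and let $S$ consist of $\rho$ maximal intervals. Define a digraph $\Gamma$ on $\{0,\dots,n\}$ with an edge from $\pi(i)-1$ to $i$ for each $i\in S$.

A node $t$ has one incoming edge if $t\in S$, and none otherwise. It has one outgoing edge if $t+1\in S$, and none otherwise. Hence $\Gamma$ consists of cycles, isolated nodes and exactly $\rho$ paths. Each path runs from $a-1$ to $b$, where $a$ is the first element of an interval of $S$ and $b$ is the last element of a possibly different interval.

Suppose that one path $a-1=t_0,t_1,\dots,t_p=b$ has $a>1$ and $b<n$. All its nodes then lie in $\{1,\dots,n-1\}$. Its $s$-th edge comes from the arc $(t_s,\,t_{s-1}+1)$ of $Y$. For $s=1,\dots,p$ replace this arc by

$$(t_s+1,\ t_{s-1}),$$

which has the same sum, and call the resulting multiset $X$.

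Let $u_t$ be the $t$-th unit vector and put $D_t=u_{t+1}-u_t$. Then

$$d_X-d_Y=\sum_{s=1}^p\,(D_{t_s}-D_{t_{s-1}})=u_{b+1}-u_b-u_a+u_{a-1}.$$

As $a-1$ and $b+1$ lie outside $S$, the multiset $X$ is a 2-matching. It has the profile of $Y$, so it is $\lambda$-optimal. But $d_X(a-1)>0$, contrary to Lemma 4.

Thus every path starts at $0$ or ends at $n$. Let $\epsilon\in\{0,1,2\}$ count which of the conditions $1\in S$ and $n\in S$ hold. Then $\rho\le\epsilon$, and the number of gaps is $\rho+1-\epsilon\le1$. ∎

**Theorem 6.** Every Hankel matrix has a chain $\emptyset=S_0\subset S_1\subset\dots\subset S_p$ of optimal sets such that

1. $|S_p|=k_{max}$ and $|S_t|-|S_{t-1}|\le2$ for all $t$,
2. every $S_t$ has at most two gaps, and
3. for every essential $k$, the chain contains a set of size $k$ with at most one gap.

*Proof.* First let $H$ be generic. Let $k<k'$ be consecutive essential values, with optimal sets $S,S'$ and optimal rotations $Y,Y'$. Put $\lambda=(f(k')-f(k))/(k'-k)$. Both $Y$ and $Y'$ are $\lambda$-optimal. Every $\lambda$-optimal rotation has size at least $k$, and by Lemma 3 so does every $\lambda$-optimal 2-matching.

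Let $P$ be a path component of $Y\triangle Y'$. Then $Y\triangle P$ is $\lambda$-optimal, so its size is $k$ or $k+1$. If its size were $k$, its weight would be $f(k)$. Lemma 4, applied with a multiplier satisfying (1), would then make it a rotation on $S$. This is impossible, because switching $P$ changes whether the ends of $P$ are matched. So switching $P$ adds one row and one column to $Y$, and adds $\lambda$ to its weight.

The ends of the path components are exactly the rows and columns with index in $S\triangle S'$. Therefore $S\subset S'$. With $T=S'\setminus S$, each row $i\in T$ is joined by a path $P_i$ to a column $\tau(i)\in T$, where $\tau$ is a permutation of $T$. The assignments $Y\triangle P_i$ have equal weights, hence equal moments. So $i+\tau(i)$ is constant, that is, $\tau$ is a reflection of $T$.

For $0\le2v\le|T|$, let $U$ consist of the $v$ smallest and the $v$ largest elements of $T$. Then $\tau(U)=U$. Switching all $P_i$ with $i\in U$ gives a $\lambda$-optimal rotation on $S\cup U$, so this set is optimal.

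By Lemma 5, $B=N\setminus S$ and $B'=N\setminus S'$ are intervals, the second possibly empty, and $T=B\setminus B'$.

- If $T$ is an interval, then the complement of $S\cup U$ is the union of the intervals $B'$ and $T\setminus U$.
- Otherwise $T$ consists of two intervals separated by $B'$. The reflection $\tau$ interchanges them, so they have equal length. The complement of $S\cup U$ is then $B$ without its first $v$ and last $v$ elements.

In both cases $S\cup U$ has at most two gaps. Inserting these sets between $S$ and $S'$, for every pair $k,k'$, gives the chain.

Now let $H$ be arbitrary. Take generic Hankel matrices that have the same arcs as $H$ and converge to $H$. There are finitely many chains, so we may assume that one chain serves all these matrices. Its sets are optimal for $H$ by continuity. Since (1) is strict, an essential value of $H$ is essential for all sufficiently close matrices of the sequence. Hence property 3 also holds for $H$. ∎

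**Corollary 7.** Let $H$ be a Hankel matrix.

(a) For some $a$, the first $a$ and the last $k_{max}-a$ indices form an optimal set.

(b) If no diagonal entry is finite, then every feasible $k$ has an optimal set with at most two gaps.

(c) If all entries lie in $\{0,-\infty\}$, then every feasible $k$ has an optimal set with at most three gaps.

*Proof.* Part (a) holds because $k_{max}$ is essential. In (b) all feasible values are even by Theorem 1(c), so the chain omits none of them.

In (c) every set carrying a rotation is optimal. If a feasible $k$ is omitted, the chain contains sets $S\subset S'$ of sizes $k-1$ and $k+1$. Take a rotation on $S'$. If it has an odd cycle, delete one arc of this cycle and apply $(*)$ to the remaining path. This removes one node from $S'$.

Otherwise $k$ is odd, and by $(*)$ the set $S'$ is covered by disjoint 2-cycles. By Theorem 1(c) there is a loop at some node $c$. If $c\in S'$, replace the 2-cycle through $c$ by this loop. If $c\notin S'$, add the loop to a rotation on $S$.

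In each case one index is added to or removed from a set of the chain, which creates at most one new gap. ∎

**Remark.** A classical theorem of Frobenius states that a real Hankel matrix of rank $\rho$ has a nonsingular principal submatrix on its first $a$ and last $\rho-a$ indices, for some $a$ [9, Chapter X, §10]. Corollary 7(a) is its counterpart for assignments, and Theorem 6 extends it to every essential term.

**Example 8.** Two gaps cannot be replaced by one in Theorem 6. Let $n=6$, $g_2=g_{12}=1$, $g_6=0$, and let all other terms be $-\infty$. Then $f(3)=f(4)=2$. The only optimal sets of these sizes are $\{1,3,6\}$ and $\{1,2,4,6\}$, and each has two gaps.

## 4 JRP for Hankel matrices: lower bounds

We now turn to the sizes that the chain of Theorem 6 may omit. All our lower bounds come from one construction.

Let $n\ge3$ and let $Q$ be a set of odd integers between $5$ and $2n-1$. Define the Hankel matrix $H_Q$ by

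$$g_3=1,\qquad g_r=0\ \text{ for } r\in Q\cup\{4\},\qquad g_r=-\infty\ \text{ otherwise.}$$

A *$Q$-path of length $l$* is a sequence $3=p_0,p_1,\dots,p_l=2$ of distinct elements of $\{2,\dots,n\}$ whose sums $r_t=p_{t-1}+p_t$ all lie in $Q$. The parity of $p_t$ alternates, so $l$ is odd and

$$r_1-r_2+r_3-\dots+r_l=5. \tag{2}$$

**Lemma 9.** Let $k$ be odd. If a rotation of size $k$ in $H_Q$ has positive weight, then its weight is 1, and its cycle through node 1 consists of this node and a $Q$-path of length at most $k-2$. Conversely, node 1 and a $Q$-path of length $k-2$ form a rotation of size $k$ and weight 1.

*Proof.* A rotation of odd size has an odd cycle. Parity cannot alternate around this cycle, so it has an arc of even sum. This sum is 4, and the arc is either the loop at 2 or an arc between 1 and 3.

A rotation of positive weight has an arc between 1 and 2, which excludes the loop at 2. So the two neighbours of 1 are 2 and 3, and there is exactly one arc of sum 3. The rest of the cycle through 1 is a $Q$-path. The converse is immediate. ∎

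**Remark.** When $f(k)=1$, the optimal sets of size $k$ do not change if $-\infty$ is replaced by $-2$, since a rotation using such an entry has weight at most 0.

The following lemma transfers examples to larger values of $k$, of either parity.

**Lemma 10.** Let $k$ be feasible for a Hankel matrix $H$ of order $n$, and let $b\ge1$. There is a Hankel matrix of order $n+b$ whose optimal sets of size $k+b$ are exactly the sets $S\cup\{n+1,\dots,n+b\}$, where $S$ is an optimal set of size $k$ for $H$.

*Proof.* Keep $g_2,\dots,g_{2n}$, give $g_{2n+b+1}$ a large value, and set the other new terms to $-\infty$. The $b$ arcs of sum $2n+b+1$ form a rotation on $\{n+1,\dots,n+b\}$. If the value is large enough, every optimal rotation of size $k+b$ contains all of them. Its other arcs form a rotation of size $k$ in $H$, and any such rotation can be used. ∎

### 4.1 Optimal sets with many gaps

**Theorem 11.** Let $q\ge1$, $n\ge4q+3$ and $Q=\{4q+5,\,4q+9\}$. Then the only optimal set of size $2q+3$ for $H_Q$ is

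$$\{1\}\cup\{4t+2,\ 4t+3;\ t=0,\dots,q\}.$$

It has at least $q$ gaps.

*Proof.* Consecutive sums on a $Q$-path differ, because its nodes are distinct. So the two elements of $Q$ alternate. If the first sum were $4q+9$, we would have $p_1=4q+6$ and $p_2=-1$. Hence the first sum is $4q+5$, which forces

$$p_{2t}=4t+3,\qquad p_{2t+1}=4(q-t)+2.$$

This sequence reaches 2 after $2q+1$ steps, and it is a $Q$-path. The statement now follows from Lemma 9. ∎

**Example 12.** For $q=2$ and $n=11$ the finite terms are $g_3=1$ and $g_4=g_{13}=g_{17}=0$. Up to direction, the only optimal rotation of size 7 is the cycle $(1,3,10,7,6,11,2,1)$.

### 4.2 Lists of candidates

A family of $k$-element subsets of $N$ is a *test family* if it contains an optimal set for every Hankel matrix of order $n$ for which $k$ is feasible. Let $L(n,k)$ be the smallest size of a test family.

The corresponding number for pyramidal matrices is 1. By Theorem 6, at most $k+1$ sets serve all Hankel matrices for which $k$ is essential. For $k\ge5$ put

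$$e=e(k)=\begin{cases}k-3&\text{if $k$ is odd,}\\ k-4&\text{if $k$ is even.}\end{cases}$$

**Theorem 13.** If $k\ge5$ and $n\ge8^k$, then $L(n,k)\ge\left(\dfrac{n}{3k^2}\right)^{e}$.

*Proof.* First let $k$ be odd. Put $l=k-2=e+1$ and $\nu=\lfloor(n-3)/2\rfloor$. Fix $\nu$ even and $\nu$ odd numbers in $\{4,\dots,n\}$. Consider the $\nu^e$ sequences

$$3=p_0,\ p_1,\dots,p_e,\ p_l=2$$

of alternating parity whose inner terms are taken from these numbers, with repetitions allowed. Write $r_t=p_{t-1}+p_t$. As in (2), the vector $z^*=(1,-1,\dots,1)$ solves

$$\sum_{t=1}^lz_tr_t=5,\qquad\sum_{t=1}^l|z_t|\le l,\qquad z\in\mathbb Z^l. \tag{3}$$

Call the sequence *rigid* if (3) has no other solution.

We claim that at least half of the sequences are rigid. Fix $z\ne z^*$ and write

$$\sum_tz_tr_t=3z_1+2z_l+\sum_{t=1}^{e}(z_t+z_{t+1})p_t.$$

If all coefficients $z_t+z_{t+1}$ vanish, then $z=z_1z^*$ and the value is $5z_1\ne5$. Otherwise the value is 5 for at most $\nu^{e-1}$ sequences. The number of integer vectors with $\sum|z_t|\le l$ is at most $2^l\binom{2l}{l}\le8^l\le\nu/2$. This proves the claim.

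A rigid sequence has distinct terms. Indeed, if $p_s=p_t$ with $s<t$, then $t-s$ is even, and replacing $z^*_{s+1},\dots,z^*_t$ by zeros gives another solution of (3). Its sums are distinct as well. If $r_s=r_t$ with $s\ne t$, then adding $z^*_s$ to coordinate $t$ and setting coordinate $s$ to zero gives another solution.

For a rigid sequence let $Q=\{r_1,\dots,r_l\}$. By Lemma 9, the matrix $H_Q$ has $f(k)=1$, and each optimal set $S$ of size $k$ contains node 1 and a $Q$-path of length at most $l$. Collecting equal terms in (2) for this path gives a solution of (3), which must be $z^*$. Hence the path has length $l$, uses every $r_t$ exactly once, and has node set $S\setminus\{1\}$.

The rigid sequence can therefore be recovered from $S$ by two choices. First order the $e$ elements of $S\setminus\{1,2,3\}$ to obtain the path. Then order the $l$ sums of this path to obtain $r_1,\dots,r_l$. So one set is optimal for at most $e!\,l!\le k^{2e}/2$ rigid sequences, and

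$$L(n,k)\ge\frac{\nu^e}{k^{2e}}\ge\left(\frac{n+1}{3k^2}\right)^e. \tag{4}$$

Lemma 10 gives

$$L(n+b,k+b)\ge L(n,k). \tag{5}$$

For even $k$, apply (4) to $n-1$ and $k-1$, and use (5) with $b=1$. ∎

The exponent in Theorem 13 cannot be increased.

**Theorem 14.** If $5\le k\le n$, then $L(n,k)\le2^{9k}n^{e}$.

*Proof.* We may assume $n>8k$, as otherwise $\binom nk\le2^{8k}$.

Call a sum $r$ *long* if $2k+1\le r\le2n+1-2k$, and *short* otherwise. We use the same words for arcs and 2-cycles with that sum. A long sum is attained by at least $k$ disjoint pairs of distinct indices. Let $V$ consist of the first $2k$ and the last $2k$ indices, and $W$ of the first $4k$ and the last $4k$. Both ends of a short arc lie in $V$. If $i,j\in N$ and $(i+j)/2\in V$, then $i,j\in W$.

For a set $K$ with $|K|\le k$ and $|K|\equiv k\pmod2$, and a long sum $r$, define the *$r$-completion* of $K$ by adding the first $(k-|K|)/2$ pairs of sum $r$ that avoid $K$. There are enough such pairs. Our family consists of

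- all $k$-element sets with at most $e$ elements outside $W$, and
- all completions of sets with at most $e-1$ elements outside $W$.

It has at most $2^{8k}(n^e+2n\cdot n^{e-1})\le2^{9k}n^e$ members. We show that it is a test family.

Let $k$ be feasible for $H$. If there are no long arcs, every optimal set lies in $V$ and we are done. Otherwise let $r$ maximise $g_r$ among the long sums. Subtracting a constant from all entries, we may assume $g_r=0$. Then all long arcs have weight at most 0.

A rotation of size $s\le k$ with $s\equiv k\pmod 2$ extends, with the same weight, to a rotation on the $r$-completion of its node set. So its weight is at most $f(k)$. Call it a *core* if its weight equals $f(k)$. It suffices to find a core with at most $e-1$ nodes outside $W$, or a core of size $k$ with at most $e$ nodes outside $W$. Note that $e\ge2$.

Take a core of minimum size $s$, with node set $K$. By $(*)$ we may assume that its even cycles are 2-cycles. They are short, since a long one could be deleted. At most one odd cycle contains a long arc. Otherwise we could delete a long arc from each of two odd cycles and apply $(*)$ to the two paths, obtaining a core of size $s-2$.

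If no cycle contains a long arc, or if the only such cycle is a loop, then at most one node lies outside $W$ and we are done. So let $C$ be an odd cycle of length at least 3 that contains a long arc. All nodes of $K$ outside $C$ lie in $V$.

The cycle $C$ has an arc $(i,j)$ of even sum $2c$, and $i,j,c$ are distinct. Delete this arc, apply $(*)$ to the rest of $C$, and then delete all long 2-cycles. The result is a rotation $Z$ on a subset of $K\cap V$ with

$$|Z|\le s-1,\qquad|Z|\equiv k-1\pmod2,\qquad w(Z)\ge f(k)-g_{2c}.$$

If $c$ is not a node of $Z$, then $Z$ together with the loop at $c$ is a core with at most one node outside $W$.

Otherwise $c\in K\cap V$, so $i,j,c\in K\cap W$ and $|K\setminus W|\le s-3$. If $s\le k-2$, this is at most $e-1$. If $s=k$, then $|K\setminus W|\le e$ unless $k$ is even and $K\cap W=\{i,j,c\}$.

In this last case $K$ has a node outside the odd cycle $C$. That node can only be $c$, and it carries a loop. Every arc of $C$ other than $(i,j)$ has an end outside $W$ and is therefore long. Hence $f(k)\le2g_{2c}$. But then the 2-cycle on $\{i,j\}$ is a core of size $2<s$, a contradiction. ∎

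**Corollary 15.**

(a) For fixed $k\ge5$, $L(n,k)=\Theta(n^{k-3})$ if $k$ is odd, and $L(n,k)=\Theta(n^{k-4})$ if $k$ is even.

(b) If $t=\min(k,n-k)$ tends to infinity, then $L(n,k)\ge t^{(1/3-o(1))\log_2t}$.

*Proof.* Part (a) combines Theorems 13 and 14. For (b), let $k_0$ be the largest odd integer with $8^{k_0}\le t$. By (5) and Theorem 13, for large $t$,

$$L(n,k)\ge L(n-k+k_0,\,k_0)\ge\left(\frac{t}{3k_0^2}\right)^{k_0-3}.$$

Since $k_0=\frac13\log_2t-O(1)$, the result follows. ∎

### 4.3 Matrices given by their finite antidiagonals

In *sparse form*, an instance consists of $n$ in binary, the pairs $(r,g_r)$ with $g_r$ finite as binary integers, and $k$ in unary. A solution then has polynomial length, although the matrix may be exponentially large.

For comparison we first record what standard arguments give in this form.

**Theorem 16.** For Hankel matrices in sparse form, the following can be done in polynomial time.

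(a) Decide whether $k$ is feasible.

(b) For $1\le k\le k_{max}$, solve either JRP$(H,k)$, or both JRP$(H,k-1)$ and JRP$(H,k+1)$. The first outcome occurs whenever $k$ is essential.

*Proof.* For each finite term $g_r$, keep $2k$ arcs of sum $r$, or all of them if there are fewer. In an assignment of size $k$, a discarded arc can be exchanged for a kept arc of the same sum, because the other $k-1$ arcs share a row or column with at most $2k-2$ of these. By Theorem 2 we can therefore find an assignment $X$ of size $k$ and weight $\omega(k)$, or learn that none exists. Part (a) now follows from Theorem 1(a) and (c).

For (b), apply Lemma 3 to $X$. The two rotations have total weight $2\omega(k)$. If both have size $k$, both are optimal. Otherwise their sizes are $k-1$ and $k+1$, and both are optimal by the inequality in Theorem 2. In that case $2f(k)\le2\omega(k)=f(k-1)+f(k+1)$, so $k$ is not essential. ∎

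Part (a) gives the optimal value whenever all finite terms are 0. One term equal to 1 makes the problem hard. The arithmetic in the proof is in the spirit of the NP-hardness of shortest paths in circulant graphs given by their steps [5]. Lemma 9 is what forces a rotation to contain such a path.

**Theorem 17.** For Hankel matrices in sparse form it is NP-complete to decide whether $f(k)\ge1$, even if one finite term is 1 and all the others are 0.

*Proof.* A rotation is a certificate of polynomial length. We reduce from Exact Cover by 3-Sets, which is NP-complete [10]. Given distinct triples $C_1,\dots,C_s\subseteq\{1,\dots,3q\}$, it asks whether $q$ of them partition this set. Put

$$b_i=\sum_{v\in C_i}(q+1)^{v-1},\qquad\beta=\sum_{v=1}^{3q}(q+1)^{v-1},\qquad a_i=q\beta+b_i,\qquad\alpha=q^2\beta+\beta.$$

Then $b_i\le\beta$ and $a_i\le\alpha$. Let $k=2q+3$ and $n=k(4\alpha+5)$, which is odd, and let

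$$Q=\{n,\ n+4a_1,\ \dots,\ n+4a_s,\ 4\alpha+5\}.$$

The sparse form of $H_Q$ is computable in polynomial time. We show that $f(k)\ge1$ if and only if an exact cover exists.

Let $C_{i_1},\dots,C_{i_q}$ be an exact cover. Put $\sigma_t=a_{i_1}+\dots+a_{i_t}$, so that $\sigma_0=0$ and $\sigma_q=\alpha$. Define

$$p_{2t}=3+4\sigma_t\quad(0\le t\le q),\qquad p_{2t+1}=n-3-4\sigma_t\quad(0\le t<q),\qquad p_{2q+1}=2.$$

The terms with even subscript are odd and increasing. Those with odd subscript are even and decreasing. All lie in $\{2,\dots,n\}$, and the consecutive sums are

$$n,\ n+4a_{i_1},\ \dots,\ n,\ n+4a_{i_q},\ 4\alpha+5.$$

This is a $Q$-path of length $k-2$, so $f(k)=1$ by Lemma 9.

Conversely, let $f(k)\ge1$. By Lemma 9 there is a $Q$-path of length at most $2q+1$. Collecting terms in (2) gives integers $x_1,\dots,x_s,y,z$ with

$$yn-\sum_ix_i(n+4a_i)+z(4\alpha+5)=5,\qquad y-\sum_ix_i+z=1, \tag{6}$$

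and $|y|+\sum_i|x_i|+|z|\le2q+1$. Hence

$$|1-z|\,n=\Bigl|5+4\sum_ix_ia_i-z(4\alpha+5)\Bigr|\le5+(2q+1)(4\alpha+5)<n.$$

So $z=1$ and $y=\sum_ix_i$, and we obtain

$$\sum_ix_ia_i=\alpha,\qquad\Bigl|\sum_ix_i\Bigr|+\sum_i|x_i|\le2q.$$

The inequality shows that the positive $x_i$ add up to at most $q$. If they add up to less than $q$, or if some $x_i$ is negative, then

$$\sum_ix_ia_i\le q(q\beta+\beta)-q\beta<\alpha.$$

Therefore all $x_i\ge0$, $\sum_ix_i=q$ and $\sum_ix_ib_i=\beta$. Adding $q$ of the numbers $b_i$ in base $q+1$ produces no carries. So the triples, taken with multiplicities $x_i$, cover every element exactly once. ∎

In the original application a selected worker must change job, which is modelled in [4] by putting $-\infty$ on the diagonal. Under this restriction even feasibility becomes hard in sparse form.

**Corollary 18.** For Hankel matrices over $\{0,-\infty\}$ in sparse form, it is NP-complete to decide whether there is a rotation of size $k$ without loops.

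*Proof.* Use the instance of Theorem 17 with $g_3=0$. An exact cover gives a cycle of length $k$ as before.

Conversely, a rotation of size $k$ without loops has an odd cycle with an arc between 1 and 3. The rest of this cycle is a path from 3 to 1 of even length at most $2q+2$. If the node preceding 1 is 2, we have a $Q$-path of length at most $2q+1$, and hence an exact cover.

Otherwise all sums on the path lie in $Q$, and their alternating sum is $3-1=2$. So (6) holds with right-hand sides 2 and 0, and with $|y|+\sum_i|x_i|+|z|\le2q+2$. Then

$$|z|\,n\le2+(2q+2)(4\alpha+5)<n,$$

so $z=0$ and $-4\sum_ix_ia_i=2$. This is impossible. ∎
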